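# Stuck on the Hill: On the Exact Ratio of Greedy Activation for Solar-Powered Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how far the 1/2 guarantee of the greedy hill-climbing activation scheme of Tang et al. can be improved, for identical sensors whose charging period has $T$ slots. Suppose first that each sensor is active for one slot per period. For coverage utilities we find the exact ratio for every $T$, and its infimum is $2-\sqrt2\approx0.586$. This also settles the distributed greedy algorithm for Set $k$-Cover, whose published guarantee is 1/2. If detections are independent and have probability at most $p$, the infimum over $T$ is $(1+p-\sqrt{1+p^2})/p$. Reweighting each target by the number of slots that already cover it raises $2-\sqrt2$ to the Euler–Gompertz constant $0.596\ldots$, and no positive weights do better. We also find the exact ratio for general monotone submodular utilities, and the exact ratios for coverage and general utilities when each sensor rests for one slot per period. All hard instances work under every tie-breaking rule.**

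***Index Terms*—Sensor activation, greedy algorithm, Set $k$-Cover, tight example.**

## I. Introduction

A solar-powered sensor must alternate between working and recharging, so a network of such sensors has to decide who works when. Tang et al. [1] proposed a hill-climbing scheme that repeatedly commits the best remaining pair of a sensor and a time-slot. They showed that it earns at least half of the optimum for every monotone submodular utility. Earlier, Abrams, Goel and Plotkin [2] proved the same bound for coverage when the sensors choose greedily in a fixed order. Algorithms with guarantee $1-1/e$ are known [2], but the greedy rule is simple and does very well in the experiments of both papers. It is natural to ask whether the factor 1/2 is due to the rule or to its analysis.

*Identical slots:* The standard tight examples for greedy allocation give different utilities to different agents. Here the agents are time-slots, and they all have the same utility. An adversary must therefore make the algorithm break the symmetry against its own interest. Moreover, the adversary does not choose the order of the sensors.

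*Concrete utilities:* The two utilities that motivate [1] are area coverage and probabilistic detection. We show that the greedy rule is strictly better on these than on general submodular functions.

Our results are the following. Items 1–3 assume one active slot per period.

1) *Coverage:* The exact ratio is an explicit number $\gamma_T>2-\sqrt2$, which tends to $2-\sqrt2$ (Theorem 4.2).

2) *Imperfect detection:* With independent detection probabilities at most $p$, the ratio is at least $\gamma(p)=(1+p-\sqrt{1+p^2})/p$, and this is tight as $T\to\infty$ (Theorem 4.3). At the value $p=0.4$ used in the experiments of [1], the guarantee rises from 0.5 to 0.807.

3) *A limit on reweighting:* Among all rules that give a target a positive weight depending on its number of covered slots, the best ratio for coverage is an explicit number $\delta_T$. It tends to $\int_0^\infty e^{-x}(1+x)^{-1}dx<1-1/e$ (Theorem 5.1).

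4) *The remaining cases:* For general utilities the ratio is $T/(2T-1)$ (Theorem 4.4). With one passive slot per period, it is $1-1/(2T-1)$ for general utilities and $1-1/T^2$ for coverage (Theorem 4.5).

**TABLE I. Notation**

| Symbol | Meaning |
|---|---|
| $\rho$ | Recharge time divided by discharge time |
| $T$ | Number of slots in a period, $T\ge2$ |
| $w_j$ | Weight of target $j$ |
| $p$ | Upper bound on detection probabilities, $0<p\le1$ |
| ALG, OPT | Greedy and optimal utility in one period |

## II. Problem Formulation

### A. Recharging and Discharging Model

We use the model of [1], in which $\rho$ or $1/\rho$ is an integer. A schedule for one period is a partition $(S_1,\dots,S_T)$ of the sensor set $V$, with empty parts allowed.

- If $\rho\ge1$, then $T=\rho+1$ and $S_t$ is the set that is active in slot $t$. The schedule earns $\sum_tU(S_t)$.
- If $\rho\le1$, then $T=1+1/\rho$ and $S_t$ is the set that is passive in slot $t$. The schedule earns $\sum_tU(V\setminus S_t)$.

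A longer working time is served by repeating the schedule. This multiplies ALG and OPT by the number of periods, so we consider one period.

### B. Utility Functions

A *general* utility is a non-decreasing submodular function $U$ with $U(\emptyset)=0$. A *$p$-detection* utility has the form
$$U(S)=\sum_jw_j\Big(1-\prod_{v\in S}(1-p_{vj})\Big),\qquad w_j\ge0,\quad 0\le p_{vj}\le p .$$
Sensor $v$ *sees* target $j$ if $p_{vj}>0$. A *coverage* utility has all $p_{vj}\in\{0,1\}$.

The area utility of [1] is a coverage utility whose targets are the subregions. Every detection utility can also be written as a coverage utility, by splitting each target according to the set of sensors that detect it.

### C. Greedy Schemes

Let $\rho\ge1$. The *gain* of a target from a pair $(v,t)$ is the increase of its detection probability in slot $t$ when $v$ joins $S_t$. The gain of the pair is the $w$-weighted sum of the target gains, namely $U(S_t\cup\{v\})-U(S_t)$. The latter formula is also used for general utilities.

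**Algorithm 1** Hill-Climbing [1]
```
start with all slots empty
while some sensor is unscheduled do
    take an unscheduled v and a slot t of largest gain
    add v to S_t
end while
```

A *greedy run* schedules the sensors in any order and gives each one a slot of largest gain. This includes Algorithm 1 and the distributed algorithm of [2]. For $\rho\le1$, "largest gain" is replaced by "smallest loss of utility".

For coverage with $\rho\ge1$ we also study the *$\omega$-rule*, where $\omega_0,\dots,\omega_{T-1}>0$. Under this rule, a target currently covered in $c$ slots gains $\omega_c$ when it becomes covered in a new slot, and gains 0 otherwise. The final schedule is still evaluated by $U$. The *plain* rule has $\omega\equiv1$.

### D. Problem Statement

We say that a rule has *ratio exactly $r$* on a class of utilities if both of the following hold.

- Every greedy run on every instance has $\mathrm{ALG}\ge r\cdot\mathrm{OPT}$.
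- For each $\varepsilon>0$, there is an instance with $\mathrm{OPT}>0$ on which every run of Algorithm 1 has $\mathrm{ALG}\le(r+\varepsilon)\mathrm{OPT}$.

Thus an exact ratio applies both to hill-climbing and to greedy selection in a worst-case fixed order.

## III. Hard Instances

Let $\rho\ge1$, and consider one target during a run. When the $i$th sensor that sees it is scheduled, let $g_i$ be the target's gain in the chosen slot. Let $a_i$ be its gain averaged over all $T$ possible slots. We call $\Delta_i=g_i-a_i$ the *surplus*. Note that $\Delta_1=0$.

We would like every target to see $T$ sensors, of which the first few spread out and the rest pile up. A word $\sigma\in\{1,\dots,T\}^T$ has *type $c$*, where $1\le c\le T$, if its first $c$ letters are distinct and all later letters equal $\sigma_1$.

Suppose a target receives sensors of detection probability $p$ in the slots $\sigma_1,\dots,\sigma_T$, in that order. Its surpluses $\Delta_i(c)$ depend only on the type. So does its final utility $u(c)$, summed over the slots.

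The next lemma shows that hill-climbing can be forced to follow such histories whenever they look profitable on average. The idea is to overlap them, so that each sensor is early for some targets and late for others.

*Lemma 3.1:* Fix $T$ and $p$, and use either the plain rule or, if $p=1$, an $\omega$-rule. Let $C$ be a random type such that
$$\mathbb E\sum_{i=1}^{\ell}\Delta_i(C)>0\qquad\text{for }\ell=2,\dots,T.\tag{1}$$
For every $\varepsilon>0$ there is an instance with all $p_{vj}\in\{0,p\}$ on which every run of Algorithm 1 has
$$\mathrm{ALG}\le\Big(\frac{\mathbb E\,u(C)}{pT}+\varepsilon\Big)\mathrm{OPT}.$$

*Proof:* Let $\mu$ be the law of a uniformly random word of type $C$. It is invariant under permutations of the slots.

*Step 1: A chain.* Take $N\ge T$ layers of sensors $(\ell,t)$, where $1\le\ell\le N$ and $1\le t\le T$. For each $b\in\{1,\dots,N\}$ and each word $\sigma$, create a target of weight $\mu(\sigma)$. It is seen by the sensors
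$$(b+i-1,\ \sigma_i)\qquad\text{with }1\le i\le T,\quad b+i-1\le N .$$
Add one *anchor* target of weight 1, seen by all of layer 1. Every other target sees at most one sensor in each layer.

Suppose that the layers are scheduled in increasing order. For a sensor of layer 1, the non-anchor targets contribute equally in every slot, while the anchor strictly prefers an unused slot. Hence layer 1 occupies distinct slots. Rename the slots so that $(1,t)$ is in slot $t$.

Now let $\ell\ge2$, and assume that every $(\ell',t')$ with $\ell'<\ell$ is in slot $t'$. For each $i\le\min(\ell,T)$, the sensor $(\ell,t)$ is the $i$th sensor of the targets with $b=\ell-i+1$ and $\sigma_i=t$. These targets have so far received the slots $\sigma_1,\dots,\sigma_{i-1}$. Conditional on any type, $\sigma_i=t$ has probability $1/T$. So the gain of $(\ell,t)$ in slot $t$ exceeds its average gain by
$$\frac1T\,\mathbb E\sum_{i\le\min(\ell,T)}\Delta_i(C)>0 .$$
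By the symmetry of $\mu$, its gains in the other $T-1$ slots are equal. Therefore $t$ is its unique best slot. By induction, every $(\ell,t)$ goes to slot $t$.

Every chosen gain is at least $\kappa=g_1/T>0$, where $g_1$ is $p$ or $\omega_0$, because of the targets with $b=\ell$. Let $M$ be an upper bound on all gains in all partial schedules of the chain.

*Step 2: Forcing the order.* Choose an integer $B>M/\kappa$. Take a complete $B$-ary tree with $N$ levels, and put $T$ sensors, labelled $1,\dots,T$, at each node. On every root-to-leaf path, place a fresh copy of the chain's targets, using the level-$\ell$ node as layer $\ell$. A sensor at level $\ell$ then belongs to $B^{N-\ell}$ chains.

Suppose that the levels before $\ell$ have been scheduled as in Step 1, and that no sensor deeper than $\ell$ has been scheduled. Each remaining sensor of level $\ell$ has a gain of at least $B^{N-\ell}\kappa$. Each deeper sensor has gain at most $B^{N-\ell-1}M$, which is smaller. So Algorithm 1 finishes level $\ell$ first. All chains through a node are in the same state, so its sensors choose their slots as in Step 1.

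*Step 3: Comparing utilities.* Algorithm 1 earns at most $N\,\mathbb E\,u(C)+T$ per path. Consider instead the schedule that assigns all of level $\ell$ to slot $\ell$ modulo $T$. Each target with $b\le N-T+1$ then has its $T$ sensors in distinct slots. This earns at least $(N-T+1)pT$ per path. Taking $N$ large gives the claim. ■

We apply the lemma only to laws with rational probabilities. After scaling and duplicating targets, all weights can therefore be taken to be 1. The instances can be realized in the plane with convex sensing regions: place the targets on a circle, and give each sensor the convex hull of those it sees.

## IV. Exact Ratios of the Scheduling Scheme

### A. $\rho\ge1$

The matching guarantees use only the fact that the best slot is at least as good as an average slot. Let $u_j$ be the final utility of target $j$, summed over the slots and without the factor $w_j$. Let $\Delta_{ji}$ be its surpluses.

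*Lemma 4.1:* For every greedy run of the plain rule or an $\omega$-rule, and every $\lambda\ge0$,
$$\mathrm{ALG}\ \ge\ \sum_jw_j\Big(u_j-\lambda\sum_i\Delta_{ji}\Big).$$

*Proof:* In each step, the weighted sum of the surpluses is the chosen gain minus the average gain, which is nonnegative. Sum over the steps and use $\mathrm{ALG}=\sum_jw_ju_j$. ■

We call the bracket the *credit* of target $j$. It can be compared with the optimum one target at a time.

*1) Coverage Utilities:* Define
$$\gamma_T=\max_{m\in\{1,\dots,T\}}\frac{2T^2-m(m-1)}{2T(2T-m)} .$$

*Theorem 4.2:* For $\rho\ge1$, the plain rule has ratio exactly $\gamma_T$ on coverage utilities. Moreover, $\gamma_T>2-\sqrt2$ and $\gamma_T\to2-\sqrt2$.

*Proof:* For integers $0\le c\le T$, put
$$q(c)=T-2c+\frac{c(c+1)}{2T},$$
and interpolate linearly between the integers. The slope on $[m-1,m]$ is $-(2-m/T)$, so $q$ is convex and strictly decreasing. Since $q(1)>0>q(T)$, it has a zero $c^*\in(1,T)$.

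By convexity, $c^*$ is the largest of the zeros of the $T$ lines that extend the pieces of $q$. Computing these zeros gives $c^*=T\gamma_T$. For $z>0$, the function $q(zT)/T$ exceeds $1-2z+z^2/2$, and it converges uniformly to this quadratic. The quadratic vanishes at $2-\sqrt2$, which proves the last two assertions.

*Guarantee.* Let $m=\lceil c^*\rceil$ and $\lambda=1/(2-m/T)\le1$. Convexity gives $c+\lambda q(c)\ge c^*$ for all $c$.

Consider a target that sees $d$ sensors and ends up covered in $c$ slots. After $i$ of its sensors are scheduled, it is covered in at most $\min(i,c)$ slots. Hence
$$\sum_ig_i=c,\qquad \sum_ia_i\ge\sum_{i=0}^{d-1}\Big(1-\frac{\min(i,c)}T\Big)=d\Big(1-\frac cT\Big)+\frac{c(c+1)}{2T}.$$
Its credit is therefore at least
$$L(d)=(1-\lambda)c+\lambda\Big[d\Big(1-\frac cT\Big)+\frac{c(c+1)}{2T}\Big].$$
For fixed $c$, the function $L$ is affine and non-decreasing. Also $L(0)\ge0$ and $L(T)=c+\lambda q(c)\ge T\gamma_T$. Thus $L(d)\ge\gamma_T\min(d,T)$. No schedule covers the target in more than $\min(d,T)$ slots, so Lemma 4.1 gives $\mathrm{ALG}\ge\gamma_T\mathrm{OPT}$.

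*Tightness.* With $p=1$ we have $u(c)=c$ and
$$\Delta_i(c)=\begin{cases}(i-1)/T,&i\le c,\\-(1-c/T),&i>c.\end{cases}$$
These surpluses sum to $-q(c)$. Take a rational $x$ slightly above $c^*$, and let $C\in\{\lfloor x\rfloor,\lfloor x\rfloor+1\}$ have mean $x$. The expected total surplus is $-q(x)>0$.

The term $\mathbb E\Delta_i(C)$ is positive for $2\le i\le\lfloor x\rfloor$ and nonpositive for $i\ge\lfloor x\rfloor+2$. So each sum in (1) either consists of $\Delta_1=0$ and positive terms, or is at least the total. Lemma 3.1 now gives ratio at most $x/T+\varepsilon$. ■

*2) Detection Utilities:* When detection is unreliable, a second sensor in the same slot is not entirely wasted, and the guarantee improves.

*Theorem 4.3:* Let $\rho\ge1$ and $\gamma(p)=(1+p-\sqrt{1+p^2})/p$. Every greedy run on a $p$-detection utility has $\mathrm{ALG}\ge\gamma(p)\mathrm{OPT}$. For each $\varepsilon>0$ and all sufficiently large $T$, there is a $p$-detection instance on which every run of Algorithm 1 has $\mathrm{ALG}\le(\gamma(p)+\varepsilon)\mathrm{OPT}$.

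*Proof: Guarantee.* Let $\Phi$ be the piecewise linear function with $\Phi(kp)=1-(1-p)^k$ for $k=0,1,\dots$. It is concave and non-decreasing.

Sensors whose detection probabilities sum to $x$ detect a target with probability at most $\Phi(x)$. Indeed, moving two probabilities apart while keeping their sum lowers the probability of a miss. So the extreme case has at most one probability strictly between 0 and $p$, and its value is $\Phi(x)$.

Fix a target whose sensors have probabilities $p_1,\dots,p_d$, in the order of scheduling. Put $s_i=(p_1+\dots+p_i)/T$ and $s=s_d$. Let $z_i$ be its detection probability after $i$ sensors, averaged over the slots, and put $z=z_d$. By Jensen's inequality, $z_i\le\Phi(s_i)$, and no schedule earns more than $T\Phi(s)$ from this target. Moreover,
$$a_i=p_i(1-z_{i-1})\ \ge\ T\int_{s_{i-1}}^{s_i}\big(1-\min(z,\Phi(x))\big)dx .$$

Set $\tau=\sqrt{1+p^2}-1\in(0,p)$ and $\lambda=1/(1+\tau)$. Since $\sum_ig_i=Tz$, the credit is at least $T\,L(s,z)$, where
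$$L(s,z)=\lambda\Big[\tau z+\int_0^s\big(1-\min(z,\Phi(x))\big)dx\Big].$$
By Lemma 4.1, it suffices to prove $L(s,z)\ge\gamma(p)\Phi(s)$ for all $s\ge0$ and $z\in[0,1]$.

For fixed $z$, the function $L$ is concave in $s$, while $\Phi$ is affine between multiples of $p$. So we may assume $s=kp$. The case $k=0$ is immediate, so let $k\ge1$.

Since $L$ increases with $z$ once $z\ge\Phi(s)$, we may write $z=\Phi(y)$ with $0\le y\le s$. Away from the breakpoints of $\Phi$,
$$\frac{d}{dy}L(s,\Phi(y))=\lambda\,\Phi'(y)\,\big(\tau-(s-y)\big).$$
The minimum is thus attained at $y=s-\tau$. As $\Phi'\le1$, it is below the value at $y=s$ by at most $\lambda\tau^2/2$.

Integrating piece by piece gives $\int_0^s(1-\Phi)=(1-p/2)\Phi(s)$. Using also $\Phi(s)\ge p$, we obtain
$$L(s,z)\ \ge\ \lambda\Big(\tau+1-\frac p2-\frac{\tau^2}{2p}\Big)\Phi(s)=\Big(1-\frac\tau p\Big)\Phi(s)=\gamma(p)\Phi(s).$$
The first equality uses $p^2+\tau^2=2\tau(1+\tau)$.

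*Tightness.* Fix $\zeta\in(\gamma(p),1)$, and let $C$ be the constant $c=\lceil\zeta T\rceil$. For $i\le c$ we have $\Delta_i=p^2(i-1)/T$. For $i>c$ the sensor joins a most heavily loaded slot, so $\Delta_i\le0$. Hence (1) holds as soon as the total surplus is positive.

We have $\sum_ig_i\ge pc$ and $a_i\le p\big(1-p\min(i-1,c)/T\big)$. Therefore, as $T\to\infty$,
$$\frac1{pT}\sum_i\Delta_i\ \ge\ (1+p)\zeta-1-\frac{p\zeta^2}2-o(1).$$
This quadratic in $\zeta$ has smaller root $\gamma(p)$ and larger root above 1. So the total surplus is positive for large $T$.

Finally, $u(c)\le p(c-1)+1$. Lemma 3.1 gives ratio at most $\zeta+o(1)$, and $\zeta$ can be arbitrarily close to $\gamma(p)$. ■

*3) General Utilities:* Without the coverage structure, the constant 1/2 of [1] cannot be improved uniformly in $T$.

*Theorem 4.4:* For $\rho\ge1$, the plain rule has ratio exactly $T/(2T-1)$ on general utilities.

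*Proof: Guarantee.* Let $(O_s)$ be an optimal schedule, and let $g_v$ be the gain with which $v$ was scheduled. By monotonicity, submodularity and the greedy choice,
$$U(O_s)\le U(S_t)+\sum_{v\in O_s\setminus S_t}g_v .$$
Summing over all $s$ and $t$ gives $T\cdot\mathrm{OPT}\le(2T-1)\mathrm{ALG}$.

*Tightness.* Take $T$ groups of $T$ sensors each, with one *leader* per group, and $T(T-1)$ further *spare* sensors. Let $k(S)$ be the number of groups that $S$ meets, and put
$$R(S)=\min\{|S|,\ T-1+k(S)\}.$$
A new sensor increases $R$ by 1 if it belongs to a group that $S$ misses, or if $|S|-k(S)<T-1$. Otherwise it adds nothing. Both conditions are preserved when $S$ shrinks, so $R$ is non-decreasing and submodular.

Let $H(S)$ be the number of leaders in $S$, plus the number of pairs of sensors from two different groups that meet $S$. This is a coverage function. Set $U=R+\eta H$ for a small $\eta>0$, and let $D=T(T-1)$.

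Initially the largest gain is $1+\eta(D+1)$, and only a leader entering an empty slot attains it. This remains true until the leaders occupy distinct slots. Next the largest gain is $1+\eta D$, and only a group member joining its leader attains it. So each slot receives one whole group, after which the spare sensors add nothing. Thus $\mathrm{ALG}=T^2+O(\eta)$.

Giving each slot one sensor from every group and $T-1$ spare sensors earns at least $T(2T-1)$. Let $\eta\to0$. ■

### B. $\rho\le1$

In this regime the guarantee 1/2 stated in [1] is far from the truth.

*Theorem 4.5:* For $\rho\le1$, the greedy rule has ratio exactly $1-1/(2T-1)$ on general utilities, and exactly $1-1/T^2$ on coverage utilities.

*Proof:* See the Appendix. ■

## V. Discussion on Other Greedy Rules

One may try to repair the scheme by favoring poorly covered targets. The $\omega$-rules are the greedy rules for the surrogate objectives $\sum_jw_j\psi(u_j)$ with $\psi$ strictly increasing. We now find the best such rule.

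For $0\le c<T$, define
$$r_c=\frac{(T-c)^2}{(T-c)^2+c},\qquad h_c=\frac1{T-c}\sum_{k=c}^{T-1}\prod_{i=c}^kr_i ,$$
and put $h_T=0$ and $\delta_T=h_0$.

*Theorem 5.1:* Let $\rho\ge1$. On coverage utilities, the $\omega$-rule with $\omega_c=Th_c/(T-c)$ has ratio exactly $\delta_T$. For every positive $\omega$ and every $\varepsilon>0$, there is a coverage instance on which every run of Algorithm 1 with the $\omega$-rule has $\mathrm{ALG}\le(\delta_T+\varepsilon)\mathrm{OPT}$. Moreover,
$$\lim_{T\to\infty}\delta_T=\int_0^\infty\frac{e^{-x}}{1+x}\,dx=0.5963\ldots$$

*Proof: Guarantee.* The definition gives $(T-c)h_c=r_c\big(1+(T-c-1)h_{c+1}\big)$. With the stated weights, this rearranges to
$$\omega_c+(T-c-1)(h_c-h_{c+1})=1.\tag{2}$$
By (2), $h_c$ is a weighted average of $1-c/T$ and $h_{c+1}$, with weights proportional to $T/(T-c)$ and $T-c-1$. Downward induction gives $h_{c+1}\le h_c\le1-c/T$. In particular, $0\le h_c\le\delta_T$.

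A target covered in $k$ slots has average gain $h_k$. Its surplus is therefore $\omega_k-h_k$ if the next sensor covers a new slot, and $-h_k$ otherwise.

Apply Lemma 4.1 with $\lambda=1$ to a target that sees $d$ sensors and ends up covered in $c$ slots. Since $h$ is non-increasing, its credit is at least
$$G(c)+(d-c)h_c,\qquad\text{where } G(c)=c-\sum_{k<c}(\omega_k-h_k).$$
By (2), the quantity $G(c)+(T-c)h_c$ does not depend on $c$, so it equals $T\delta_T$. Hence the credit is at least
$$T\delta_T+(d-T)h_c\ \ge\ \delta_T\min(d,T),$$
which gives $\mathrm{ALG}\ge\delta_T\mathrm{OPT}$.

*Hard instances.* Let $\omega$ be any positive weights. For $1\le c<T$, choose a rational $r'_c\in(r_c,1)$. Define a random type $C$ by $\Pr(C>c\mid C\ge c)=r'_c$.

Group the terms of (1) by the number $c$ of slots covered just before the step. The group $c=0$ contributes zero, and the groups with $c\ge\ell$ are empty. For $1\le c<\ell$, the contribution is
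$$\omega_c\Big[\frac cT\Pr(C>c)-(\ell-c)\frac{T-c}T\Pr(C=c)\Big]\ \ge\ \frac{\omega_c\Pr(C\ge c)}T\Big[c\,r'_c-(T-c)^2(1-r'_c)\Big].$$
This is positive because $r'_c>r_c$. So the same law of $C$ satisfies (1) for every positive $\omega$.

As $r'\to r$, the mean $\mathbb EC=\sum_{k=0}^{T-1}\prod_{c=1}^kr'_c$ tends to $T\delta_T$, since $r_0=1$. Lemma 3.1 supplies the instances.

*The limit.* If $k/T\to z<1$, then
$$\prod_{c=0}^kr_c\ \longrightarrow\ \exp\Big(-\int_0^z\frac{y\,dy}{(1-y)^2}\Big)=\frac{e^{-z/(1-z)}}{1-z}.$$
The products lie in $[0,1]$. By bounded convergence, $\delta_T$ tends to the integral of this function over $[0,1]$. Substituting $x=z/(1-z)$ gives the stated value. ■

## VI. Evaluation

Table II evaluates the formulas for $\rho\ge1$. The last column is the known guarantee $1-(1-1/T)^T$ of uniformly random slots for coverage [2]. The testbed of [1] has $T=4$.

**TABLE II. Worst-case ratios**

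| $T$ | Plain, general | Plain, coverage | Best $\omega$, coverage | Random |
|---|---|---|---|---|
| 2 | 0.6667 | 0.7500 | 0.7500 | 0.7500 |
| 3 | 0.6000 | 0.6667 | 0.6889 | 0.7037 |
| 4 | 0.5714 | 0.6500 | 0.6625 | 0.6836 |
| $\infty$ | 0.5000 | 0.5858 | 0.5963 | 0.6321 |

Hill-climbing can lose to random slots at every detection probability. A target seen by $T$ sensors of probability $p$ earns at least $1-e^{-p}$ per slot in expectation under random activation. On the instances of Theorem 4.3, hill-climbing earns from it an amount arbitrarily close to
$$p\,\gamma(p)=1-e^{-\operatorname{arsinh}p}<1-e^{-p}.$$

## VII. Related Work

The factor 1/2 for greedy submodular maximization under a matroid constraint goes back to Fisher, Nemhauser and Wolsey [3]. Our guarantees for general utilities adapt the standard argument by averaging over pairs of slots.

The closest work is [1] and [2]. In [2], Abrams *et al.* proved the ratio 1/2 for distributed greedy and $1-1/e$ for random assignment. They also derandomized the latter, using weights that depend on the number of *unscheduled* sensors of each target. An $\omega$-rule does not have this information. In [4], Deshpande *et al.* obtained improved algorithms through Max $k$-Cut. In [5], Papadigenopoulos and Caramanis obtained $1-1/e$ asymptotically for general utilities and unequal recharge times. We know of no earlier analysis of the plain greedy rule for coverage scheduling that beats 1/2 uniformly in $T$, and of no matching examples.

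In [6], Konda *et al.* determined the efficiency of one round of best responses when the agents have arbitrary action sets. For the detection rule $1-(1-p)^k$, which has curvature 1, their curvature guarantee for greedy is 1/2 for every $p$. For set covering, redesigning the utility of each resource does not improve on 1/2 in their model. Our larger constants come from the symmetry of the slots.

Optimizing a surrogate objective is a known idea, used for maximum coverage by Filmus and Ward [7]. Deriving a guarantee and its tight instance from the same linear inequalities follows the factor-revealing approach [8]. Tree-shaped instances have been used against greedy load balancing [9]. The value 0.596 also occurs in the analysis of online matching with stochastic rewards [10].

## VIII. Conclusion

With one active slot per period, the guarantee 1/2 for hill-climbing can be raised to $2-\sqrt2$ on coverage utilities, and no further if it is to hold for all $T$. Reweighting by current coverage raises it only to the Euler–Gompertz constant. Two questions remain. Our hard instances use arbitrary convex regions, and the ratio for unit disks may be larger. Also, for $p<1$ we have determined only the worst case over $T$ with $\rho\ge1$, and not the ratio for each fixed charging period.

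## Appendix

*Proof of Theorem 4.5:*

*General utilities.* Put $W=U(V)$ and $\Gamma(P)=W-U(V\setminus P)$. The loss $\Gamma$ is nonnegative and supermodular, with $\Gamma(\emptyset)=0$ and $\Gamma(V)=W$. Let $\Lambda=\sum_t\Gamma(S_t)$ and $\Lambda^*=\sum_s\Gamma(O_s)$ be the greedy and optimal losses. Then $\mathrm{ALG}=TW-\Lambda$ and $\mathrm{OPT}=TW-\Lambda^*$.

Let $g_v$ be the loss incurred when $v$ was scheduled. Supermodularity and the greedy choice give
$$\Gamma(O_s\cup S_t)\ge\Gamma(S_t)+\sum_{v\in O_s\setminus S_t}g_v .$$
The function $P\mapsto\Gamma(O_s\cup P)-\Gamma(O_s)$ is superadditive on disjoint sets, so
$$\sum_t\Gamma(O_s\cup S_t)\le W+(T-1)\Gamma(O_s).$$
Summing yields $(2T-1)\Lambda\le TW+(T-1)\Lambda^*$. Since $\Lambda^*\ge0$, it follows that $(2T-1)\mathrm{ALG}\ge(2T-2)\mathrm{OPT}$.

For tightness, take the function $U$ from the proof of Theorem 4.4, and put $K=\max_vU(\{v\})=1+O(\eta)$. Then
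$$U^*(S)=U(V\setminus S)-U(V)+K|S|$$
is a general utility. Under $U^*$, the loss from making $v$ passive in slot $t$ equals $K$ minus the gain of $(v,t)$ under $U$. So the two versions of Algorithm 1 produce the same partitions.

Since $|V|=T(2T-1)$ and $U(V)=2T-1+O(\eta)$, every partition satisfies
$$\sum_tU^*(V\setminus S_t)=\sum_tU(S_t)+T(2T-1)(T-2)+O(\eta).$$
Hence $\mathrm{ALG}=2T(T-1)^2+O(\eta)$ and $\mathrm{OPT}\ge T(2T-1)(T-1)-O(\eta)$. Let $\eta\to0$.

*Coverage utilities.* The guarantee is the familiar averaging argument for greedy Max $k$-Cut. Let $W_1$ be the weight of the targets seen by exactly one sensor, and $W_2$ the weight of those seen by at least two.

A target of the first kind loses one slot in every schedule. A target of the second kind can lose a slot only when its last sensor is scheduled, and at most one of that sensor's $T$ choices causes the loss. The greedy choice is no worse than the average, so
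$$\mathrm{ALG}\ge(T-1)W_1+(T-1/T)W_2,\qquad \mathrm{OPT}\le(T-1)W_1+TW_2 .$$
The ratio is therefore at least $1-1/T^2$.

For tightness, take a hub and $T$ leaves. Each hub–leaf pair shares a target of weight 1. Each pair of leaves shares a target of weight $\eta$, and the hub has a private target of weight $\eta$.

Until all leaves are placed, the moves of zero loss are exactly those that put a leaf in an empty slot. So the leaves rest in distinct slots, and the hub then loses a target of weight 1 wherever it rests. Thus $\mathrm{ALG}=T^2-1+O(\eta)$. Resting all leaves in one slot and the hub in another earns at least $T^2$. Let $\eta\to0$. ■
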